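# Cumulative Step-size Adaptation with a Long Path: Linear Convergence under an Angle Condition and a Phase Transition on a Linear Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $(1,\lambda)$-Evolution Strategy with cumulative step-size adaptation (squared-norm rule) and resampling of unfeasible solutions, in two cases. In the first, the feasible set is convex in $\mathbb R^n$. The objective is locally Lipschitz with negligible level sets, and its gradient makes an angle of cosine at least $\alpha$ with the direction pointing away from the optimum. For fixed $\lambda\ge2$ and damping $d>1$, we prove that every cumulation parameter $c\le\kappa\alpha^2/n$ gives almost sure linear convergence from every starting point. The rate is $c/(2d)$ up to a relative error $O(cn/\alpha^2)$. This covers full-dimensional linear programs with a unique solution and unconstrained smooth strongly convex functions. For small $\alpha$ the order $\alpha^2/n$ cannot be improved. The second case is a linear function with one linear constraint at angle $\theta$. For $c$ below an absolute constant and all $n\ge2$, $\lambda\ge2$, $d\ge1$, we prove that premature convergence gives way to geometric divergence of the step-size when $\lambda\tan\theta$ is of order $\sqrt c$. In this range, this establishes the scaling laws that Chotard, Auger and Hansen observed in simulations.

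## I. Introduction

Evolution Strategies (ES) optimize a function $f:\mathbb R^n\to\mathbb R$ using only comparisons between sampled points. Their efficiency rests on the adaptation of the step-size. The standard mechanism, used in CMA-ES, is cumulative step-size adaptation (CSA) [1]. It accumulates the last $1/c$ or so selected steps in an evolution path. It increases the step-size when this path is longer than under random selection, and decreases it otherwise.

The simplest way to handle constraints is to resample unfeasible solutions. This can mislead CSA, because a constraint shortens the path even when progress along it remains possible. Arnold [2] predicted from an approximate model that CSA then fails on a linear function with a linear constraint when the constraint angle $\theta$ is small.

Chotard, Auger and Hansen [3] began the rigorous study of this problem and settled the constant step-size case. Their simulations suggested that CSA succeeds for small $c$ or large $\lambda$, but that no fixed values work for all angles. In [4] they proved that a convergence or divergence rate exists when $c=1$. They estimated this rate numerically, and found critical values $c\propto\theta^2$ and $\lambda\propto1/\theta$. The case $c<1$ was left open.

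The theory of CSA is limited even without constraints. Its divergence rate on linear functions is known [5]. For $c=1$ a rate exists on smooth scaling-invariant functions, with a sign that is found numerically [6]. Gissler [7] obtained this sign on quadratic functions, and local convergence to nondegenerate minima, for $c=1$, a small learning rate and a large damping. Linear convergence of CMA-ES on ellipsoidal functions is treated in [8]. Guarantees on wider classes, some explicit in dimension and conditioning, concern the elitist $(1+1)$-ES with a success rule [9], [10], [11]. Global convergence under constraints has been obtained by adding a sufficient decrease test [12]. We know of no earlier theorem that bounds the admissible values of $c$ from both sides in terms of the problem.

In this paper we show that the angle of [3] governs CSA well beyond the linear model. Consider a convex feasible set, and let $\alpha$ bound from below the cosine between $\nabla f(x)$ and $x-x^*$, where $x^*$ is the optimum. We prove three results.

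- For $\lambda\ge2$ and damping $d>1$, the condition $c\le\kappa(\lambda,d)\,\alpha^2/n$ implies global linear convergence in every dimension (Theorem 1). A version holds for $d=1$. The function needs to be locally Lipschitz with negligible level sets, but need not be smooth, convex or scaling-invariant.
- On the problem of [3], for $d\ge1$ and $c$ below an absolute constant, the transition from premature convergence to divergence lies at $\lambda\tan\theta\asymp\sqrt c$, with absolute constants (Theorem 2).
- For $d>1$ and $\alpha$ small compared with $n^{-3/2}$, a linear program shows that the order $\alpha^2/n$ is optimal (Theorem 3).

Without scaling invariance, the normalized process used in [3], [4], [6] is not a Markov chain. We keep its drift conditions and replace ergodicity by a law of large numbers for martingales. Selection and resampling enter the stability analysis through one inequality, derived from Gaussian isoperimetry. Two Lyapunov functions then control the feedback between the path and the step-size. The first uses the classical device of perturbing a Lyapunov function by bounded correctors [13].

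Section II defines the algorithm and the problems. Section III studies a single step, and Section IV the stability of the normalized process. Section V proves linear convergence, and Section VI treats linear constraints. Section VII discusses the results.

### Notations

We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the standard normal distribution function, and $\mathcal N$ for a standard normal variable. The expected maximum of $\lambda$ independent copies of $\mathcal N$ is $\mu_\lambda$. The $i$-th coordinate of $x$ is $[x]_i$, the scalar product is $x\cdot y$, and $r_+=\max(r,0)$. We denote by $\mathbf E_t$ the expectation given the history before the samples of iteration $t$ are drawn. For a real sequence $(g_t)$ we set
$$\langle g\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}g_t .$$
The letter $C$ denotes positive constants that may change from line to line.

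## II. Problem statement and algorithm definition

### A. $(1,\lambda)$-CSA-ES with resampling

We minimize $f$ on a closed convex set $\mathcal K\subset\mathbb R^n$ with non-empty interior. The parameters are the population size $\lambda\ge2$, the cumulation parameter $c\in(0,1]$ and the damping $d\ge1$. We set $s=\sqrt{c(2-c)}$, so that $c\le s^2\le\min(1,2c)$. The algorithm starts from any $X_0\in\mathcal K$ and $\sigma_0>0$, with $p_0=0$.

At iteration $t$, for each $i\le\lambda$, a standard normal vector $N_t^i$ is redrawn until the candidate $X_t+\sigma_tN_t^i$ lies in $\mathcal K$. The step giving the smallest value of $f$ is the selected step $N_t^\star$. Then
$$X_{t+1}=X_t+\sigma_tN_t^\star,\qquad p_{t+1}=(1-c)p_t+sN_t^\star,$$
$$\sigma_{t+1}=\sigma_te^{\rho_{t+1}},\qquad \rho_t=\frac{c}{2d}\left(\frac{\|p_t\|^2}{n}-1\right).\tag{1}$$
This is the squared-norm rule studied in [3], [4], [5]. We define $\sigma_{-1}=\sigma_0e^{-\rho_0}$. As in [3], cost is measured in evaluations of $f$, so rejected draws are not counted.

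### B. Problems satisfying an angle condition

Let $\alpha\in(0,1]$ and $x^*\in\mathcal K$. The problem satisfies the *angle condition with constant $\alpha$* if $f$ is locally Lipschitz on the interior of $\mathcal K$, its level sets in $\mathcal K$ have Lebesgue measure zero, and
$$\nabla f(x)\cdot(x-x^*)\ge\alpha\,\|\nabla f(x)\|\,\|x-x^*\|\quad\text{for almost every }x\in\mathcal K.\tag{2}$$
Acute-angle conditions of this kind are classical for gradient methods. Here are three examples.

1. A linear program with a unique solution $x^*$ satisfies (2). Indeed $\nabla f\cdot v$ is positive on the compact set of unit vectors $v$ of the cone generated by $\mathcal K-x^*$.
2. Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient on $\mathcal K=\mathbb R^n$. The left side of (2) is at least $\mu\|x-x^*\|^2$ and at least $\|\nabla f(x)\|^2/L$. Hence (2) holds with $\alpha=\sqrt{\mu/L}$.
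3. Let $f$ be Lipschitz, positively homogeneous of degree one and positive outside $0\in\mathcal K$. Then (2) follows from $\nabla f(x)\cdot x=f(x)$. This includes all norms, and functions with non-convex sublevel sets.

All results remain true when $f$ is composed with a strictly increasing map.

### C. Linear function with linear constraints

For $1\le m<n$ and $\theta\in(0,\pi/2)$, let $a(x)=([x]_1+\dots+[x]_m)/\sqrt m$ and consider the problem
$$\text{minimize }\ a(x)\cos\theta-[x]_{m+1}\sin\theta\quad\text{subject to }\ [x]_1,\dots,[x]_m\ge0.\tag{3}$$
For $m=1$ this is the problem of [3], written as a minimization in a basis aligned with the constraint. The objective is unbounded below, so convergence of $X_t$ is a failure, called premature convergence. We write $\tau=\tan\theta$.

## III. Preliminary results and definitions

In this section $\mathcal K\subset\mathbb R^m$ is closed and convex with non-empty interior, $y\in\mathcal K$, and $\nu$ is the normal law with mean $y$ and identity covariance conditioned on $\mathcal K$.

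### A. Feasible steps

Given its direction, the length of a feasible step is a $\chi_m$ variable conditioned on an interval starting at $0$. It is therefore stochastically smaller than $\chi_m$. Any step $z$ chosen among $\lambda$ feasible steps thus satisfies
$$\mathbf E\|z\|^j\le\lambda C_jm^{j/2}\qquad(j\ge1),\tag{4}$$
where $C_j$ depends only on $j$.

The law $\nu$ is the image of a standard normal law under a 1-Lipschitz map [14]. It therefore satisfies the Gaussian isoperimetric inequality (see also [15]): a set of measure $v$ has boundary measure at least
$$I(v)=\varphi(\Phi^{-1}(v))\ge\sqrt{2/\pi}\,\min(v,1-v).$$
By the coarea formula, every $\nu$-integrable $g$ that is locally Lipschitz in the interior of $\mathcal K$ satisfies
$$\int\|\nabla g\|\,d\nu\ge\sqrt{2/\pi}\ \inf_{b\in\mathbb R}\int|g-b|\,d\nu.\tag{5}$$

### B. Selected step

The next lemma shows that, far from the optimum, the selected step has a drift towards it, whatever the position of the boundary.

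**Lemma 1.** *Suppose that $f$ satisfies the angle condition on $\mathcal K$ with $x^*=0$. Let $y+z$ have density $\omega=W\circ f$ with respect to $\nu$, where $W\ge0$ is bounded, continuous and non-increasing. Let $\beta=\inf_b\int|\omega-b|\,d\nu$. Then for every $\alpha'\in[0,\alpha]$,*
$$\mathbf E\|y+z\|^2\le\|y\|^2+2m+4\alpha'-\alpha'\beta\|y\|-\tfrac12\mathbf E\|z\|^2.\tag{6}$$

*Proof.* By mollification and dominated convergence we may assume that $W$ is $C^1$. For $0<r<1$ we have $r\mathcal K\subset\mathcal K$, so a change of variables gives
$$\int_{\mathcal K}\big(\omega(rx)-\omega(x)\big)r^m\varphi(rx-y)\,dx\le\int_{\mathcal K}\omega(x)\big(\varphi(x-y)-r^m\varphi(rx-y)\big)dx .$$
By (2), $f$ is non-decreasing along almost every ray from $0$ in the interior of $\mathcal K$. The left integrand is thus non-negative almost everywhere. Divide by $1-r$ and let $r\to1$, using Fatou's lemma on the left and dominated convergence on the right. Since $-x\cdot\nabla\omega\ge\alpha'\|x\|\|\nabla\omega\|$, we obtain
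$$\alpha'\int\|x\|\|\nabla\omega\|\,d\nu\le m-\mathbf E[(y+z)\cdot z].$$

Now apply (5) to $g(x)=\|x\|\omega(x)$. We have $\|\nabla g\|\le\omega+\|x\|\|\nabla\omega\|$ and $\big|g-\|y\|\omega\big|\le\|x-y\|\omega$. Hence
$$\int\|x\|\|\nabla\omega\|\,d\nu\ge\sqrt{2/\pi}\,\big(\beta\|y\|-\mathbf E\|z\|\big)-1 .$$
Insert the last two inequalities in the identity $\|y+z\|^2-\|y\|^2=2(y+z)\cdot z-\|z\|^2$. The bound $2\alpha'\sqrt{2/\pi}\,\|z\|\le\frac12\|z\|^2+2\alpha'$ then gives (6). ∎

Let $E$ be a sublevel set of $f$ with $\nu(E)=1/2$. Integrating $\omega-b$ against $2\cdot\mathbf 1_E-1$ gives
$$\beta\ge2\Pr(y+z\in E)-1.\tag{7}$$
The best of $\lambda$ independent samples from $\nu$ corresponds to $W(v)=\lambda\,\nu(f>v)^{\lambda-1}$. It lies in $E$ with probability $1-2^{-\lambda}$, so $\beta\ge1/2$ in this case.

### C. Time averages

An adapted sequence $(g_t)$ is called *tame* if $\sum_{t<T}\mathbf Eg_t^2=O(T)$.

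**Lemma 2.** *If $(g_t)$ is tame, then $\frac1T\sum_{t<T}(\mathbf E_tg_{t+1}-g_t)\to0$ almost surely.*

*Proof.* Summation by parts gives $\sum_{t\ge1}\mathbf Eg_t^2/t^2<\infty$. Hence $g_T/T\to0$ almost surely. Moreover the martingale $\sum_t(g_{t+1}-\mathbf E_tg_{t+1})/(t+1)$ is bounded in $L^2$, so it converges. Kronecker's lemma concludes. ∎

By (4) and Minkowski's inequality, each moment of $\|p_t\|$ is bounded in $t$. Functions of $p_t$ with polynomial growth are therefore tame.

## IV. Stability of the normalized process

### A. Normalized variables

Fix $m\le n$ and set $D=dn/m\ge1$. If $n\ge m+2$, we assume that, given the past, the coordinates $m+2,\dots,n$ of $N_t^\star$ form a standard normal vector independent of the other coordinates. Section V uses $m=n$, and Section VI uses the $m$ of (3).

Let $Y_t$ and $z_t$ consist of the first $m$ coordinates of $X_t/\sigma_t$ and $N_t^\star$. Throughout this section we assume the following.

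**Condition (H).** *There are random variables $Z_t\ge\|Y_t+z_t\|$ such that, for all $t$ and all $j\ge1$,*
$$\mathbf E_tZ_t^2\le\|Y_t\|^2+Bm-g\|Y_t\|,\qquad \mathbf E_t\big|Z_t-\|Y_t\|\big|^j\le M_jm^{j/2}.$$
*The constants satisfy $0<g\le1$, $0<B\le3$, and $B\le2D(1-6\eta)$ for some $\eta>0$.*

The constants $C$ and $A_0$ below depend only on $\eta$, the $M_j$ and the exponent $k$ when there is one. We define
$$y_t=\frac{sY_t}{\sqrt m},\qquad x_t=e^{\rho_t}y_t,\qquad q_t=\frac{([p_t]_1,\dots,[p_t]_m)}{\sqrt m},\qquad w_t=x_t-q_t,\qquad u_t=\|y_t\|.$$
Thus $x_t$ and $y_t$ are the normalized positions before and after the step-size update. In the proofs we drop the index $t$ and mark time $t+1$ with a prime. With $\zeta=sz/\sqrt m$,
$$x'=y+\zeta,\qquad q'=(1-c)q+\zeta,\qquad w'=y-(1-c)q.\tag{8}$$
In particular $w'$ is known at time $t$.

Set $\Delta=s(Z-\|Y\|)/\sqrt m$ and $A=g/\sqrt{cm}$, so that $c\le A^{-2}$. Condition (H) gives $\|x'\|\le u+\Delta$ and
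$$\mathbf E_t(u+\Delta)^2\le u^2+c(2B-Au),\qquad\mathbf E_t|\Delta|^j\le M_j(2c)^{j/2}.\tag{9}$$
In particular $u\,\mathbf E_t\Delta\le c(3-Au/2)$.

The other coordinates of the path enter through
$$\chi_t=\frac1n\sum_{i>m}[p_t]_i^2,\qquad\gamma_t=\frac1n\sum_{i>m+1}\big([p_t]_i^2-1\big),$$
which both vanish if $m=n$. From (1),
$$\rho\ge-\frac c2,\qquad\frac{c}{2D}(\|q\|^2-2)+\frac{c\gamma}{2d}\le\rho\le\frac c2\left(\frac{\|q\|^2}D+\chi\right).\tag{10}$$
The next lemma, proved in the appendix, removes the fluctuations due to $\gamma_t$.

**Lemma 3.** *Let $k\ge3$ and $c\le1/(4k)$. There is a function $G:[-1,\infty)\to[1,1+e^k]$ such that*
$$\mathbf E_tG(\gamma_{t+1})\le\exp\left(\frac{kc\gamma_t}{2d}+\frac{2ke^kc}{D}\right)G(\gamma_t).$$

### B. Study of the normalized distance

We first show that the step-size does not become too small relative to the distance. A persistent inward drift must lengthen the path, and a long path increases the step-size.

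**Proposition 1.** *Assume (H), let $k\ge3$ be an integer, and let $A\ge A_0$. There is an adapted sequence $(V_t)$ with $\|x_t\|^k\le V_t\le C\|x_t\|^k$ and*
$$\mathbf E_tV_{t+1}-V_t\le-\tfrac12cA\,u_t^{k-1}+CcA^{2-k}.\tag{11}$$

*Proof.* Let $\xi=\|x\|-\|w\|$, so that $|\xi|\le\|q\|$. The function $F(r)=r\|x\|-\|rx-q\|$ is non-decreasing and concave on $r\ge0$, with $|F|\le\|q\|$ and $F(1)=\xi$. Since $e^{-\rho}\le1+c$,
$$F(e^{-\rho})\le F(1)+c\big(F(1)-F(0)\big)\le\xi+2c\|q\|.$$
By (8) we have $\xi'\le F(e^{-\rho})+\Delta+c\|q\|$, hence
$$\xi'\le\xi+\Delta+3c\|q\|.$$

Let $h(\xi)=2+\arctan(\xi)/(2D)\in[1,3]$, with derivative $\dot h$. Take $G$ from Lemma 3, which applies for large $A_0$, and define
$$V=\|x\|^kh(\xi)G(\gamma).$$
As $h$ is increasing and its first two derivatives are bounded by $1/(2D)$,
$$h(\xi')\le h(\xi)+\dot h(\xi)\Delta+\Delta^2/D+\min(2,\,2c\|q\|/D).$$
The binomial formula and (9) give
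$$\begin{aligned}
\mathbf E_t(u+\Delta)^k&\le u^k-cAu^{k-1}+C(cu^{k-2}+c^{k/2}),\\
\mathbf E_t[(u+\Delta)^k\Delta]&\le-\tfrac12cAu^k+C(cu^{k-1}+c^{k/2}),\\
\mathbf E_t[(u+\Delta)^k\Delta^2]&\le C(cu^k+c^{k/2}).
\end{aligned}$$
Also $\mathbf E_t(u+\Delta)^k\le C(u^k+c^{k/2})$, so the minimum contributes at most $Cc\|q\|u^k/D+Cc^{k/2}$. We use $u^{k-1}\le u^k+u^{k-2}$ and $\dot h(\xi)\ge1/(2D(1+\|q\|^2))$ to obtain
$$\mathbf E_t\big[\|x'\|^kh(\xi')\big]\le u^kh(\xi)+\frac{cu^k}D\left(C(1+\|q\|)-\frac{A}{4(1+\|q\|^2)}\right)-cAu^{k-1}+C(cu^{k-2}+c^{k/2}).$$

Let $\bar G=\mathbf E_tG(\gamma')\in[1,C]$. By conditional independence, $\mathbf E_tV'$ equals $\bar G$ times the left side above. On the other hand, (10) and Lemma 3 give
$$V=u^ke^{k\rho}h(\xi)G(\gamma)\ge\bar G\,u^kh(\xi)\,e^{c(\|q\|^2-C)/D}\ge\bar G\,u^k\Big(h(\xi)+\frac cD(\|q\|^2-C)\Big).$$
Subtracting,
$$\frac{\mathbf E_tV'-V}{c\,\bar G}\le\frac{u^k}D\left(C(1+\|q\|)-\|q\|^2-\frac{A}{4(1+\|q\|^2)}\right)-Au^{k-1}+Cu^{k-2}+Cc^{k/2-1}.$$
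For $A_0$ large the bracket is non-positive for every $q$. Finally $Cu^{k-2}\le\frac12Au^{k-1}+C'A^{2-k}$ and $c^{k/2-1}\le A^{2-k}$. This proves (11). ∎

### C. Study of the evolution path

We must also exclude a self-sustained growth of the step-size. A large step-size pushes $X_t$ away from the optimum, which lengthens the path, which increases the step-size again. The inequality $B<2D$ in (H) makes this loop contract.

**Proposition 2.** *Assume (H) and $c\le\eta$. Let $S_t=\|w_t\|+\|x_t\|$ and*
$$U_t=(1-c)\|w_t\|^2+\frac{S_t^2\|x_t\|^2}{4D}.$$
*Then*
$$\mathbf E_tU_{t+1}-U_t\le-\eta c\|q_t\|^2+Cc(u_t^4+u_t^2+c)+C\chi_t^2(c^2+\|x_t\|^4).\tag{12}$$

*Proof.* Let $L=(\|x\|^2-u^2)_+$. By (8), $w'=(1-c)w+r$ with $r=(1-(1-c)e^\rho)y$. There are two cases.

- If $(1-c)e^\rho\ge1$, then $\|r\|+u=(1-c)\|x\|$. Moreover $\|r\|^2\le(\|x\|-u)^2=L\tanh(\rho/2)\le\rho L/2$.
- Otherwise $\|r\|\le2cu$ by (10), and $\|r\|+u=(1-c)\|x\|+2\|r\|$.

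*First term of $U$.* By convexity $\|w'\|^2\le(1-c)\|w\|^2+\|r\|^2/c$. By (8) and $c\le\eta$, we have $\|w'\|^2\ge(1-3\eta)\|q\|^2-u^2/\eta$. With the upper bound on $\rho$ in (10), this gives
$$(1-c)\big(\|w'\|^2-\|w\|^2\big)\le-c(1-3\eta)\|q\|^2+\frac{\|q\|^2L}{4D}+\frac{\chi L}4+Ccu^2.\tag{13}$$

*Second term of $U$.* Let $\bar S=\|w'\|+u$, which is known at time $t$. In both cases $\bar S\le(1-c)S+4cu$, so $\bar S^2\le(1-c)S^2+16cu^2$. Since $\rho\ge-c/2$,
$$(1-c)u^2\le\min(u^2,\|x\|^2)=\|x\|^2-L .$$
Together with $S\ge\|q\|$, this yields
$$\bar S^2u^2\le S^2\|x\|^2-\|q\|^2L+16cu^4 .$$
Next $S'\le\bar S+\Delta$, so expanding $(\bar S+\Delta)^2(u+\Delta)^2$ and using (9) gives
$$\mathbf E_t\big[S'^2\|x'\|^2\big]\le\bar S^2u^2+2Bc\,\bar S^2+Cc\,\bar S(u+\sqrt c)+Cc(u^2+c).$$
As $\bar S\le\|q\|+2u$, Young's inequality leads to
$$\mathbf E_t\big[S'^2\|x'\|^2\big]-S^2\|x\|^2\le-\|q\|^2L+(2B+\eta)c\|q\|^2+Cc(u^4+u^2+c).\tag{14}$$

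*Sum.* Divide (14) by $4D$ and add (13). The terms in $\|q\|^2L$ cancel. By (H), the coefficient of $c\|q\|^2$ is at most $-(1-3\eta)+(1-6\eta)+\eta/4\le-2\eta$.

It remains to bound $\chi L$. By (10), $L\le\|x\|^2\min(1,c(\|q\|^2+\chi))$. If $\chi\|x\|^2\le\eta$, then $\chi L\le\eta c\|q\|^2+c\chi^2\|x\|^2$. Otherwise $\chi L\le\chi^2\|x\|^4/\eta$. In both cases (12) follows. ∎

**Corollary 1.** *Assume (H) and $A\ge A_0$. Then almost surely*
$$\langle u^8\rangle\le CA^{-8},\qquad\langle\|q\|^2\rangle\le\frac{C}{A^2}+\frac{C\langle\chi^4\rangle^{1/2}}{cA^4}.\tag{15}$$

*Proof.* All moments of $x_t$ are finite, since $u_t\le2\|x_t\|$ and $\|x_{t+1}\|\le u_t+\Delta_t$. Summing the expectation of (11) with $k=19$ gives $\sum_{t<T}\mathbf Eu_t^{18}=O(T)$. By (9) the same holds for $\|x_t\|$. Hence $\|x_t\|^8$, $U_t$, and $V_t$ with $k=9$ are tame.

Lemma 2 and (11) give $\langle u^8\rangle\le CA^{-8}$. Since $\mathbf E_t\|x_{t+1}\|^8\le C(u_t^8+c^4)$, Lemma 2 also gives $\langle\|x\|^8\rangle\le CA^{-8}$. We conclude by applying Lemma 2 to (12), with Hölder's inequality and $c\le A^{-2}$. ∎

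## V. Angle condition case

**Theorem 1.** *Let $\lambda\ge2$ and $d>1$. There are $\kappa,K>0$, depending only on $\lambda$ and $d$ and with $\kappa K\le1/2$, such that the following holds. Consider the $(1,\lambda)$-CSA-ES with resampling on a problem in $\mathbb R^n$ satisfying the angle condition with constant $\alpha$, and let*
$$c\le\kappa\,\alpha^2/n .$$

*(i) For all $X_0\in\mathcal K$ and $\sigma_0>0$, both $R_t=\sigma_t$ and $R_t=\|X_t-x^*\|$ satisfy almost surely*
$$-\frac c{2d}\le\liminf_{t\to\infty}\frac{\ln R_t}t\le\limsup_{t\to\infty}\frac{\ln R_t}t\le-\frac c{2d}\left(1-K\frac{cn}{\alpha^2}\right).$$

*(ii) If $\sigma_0\ge\|X_0-x^*\|$, then for every $T\ge K/c$, with probability at least $9/10$,*
$$\|X_T-x^*\|\le\sqrt{n/c}\ \sigma_0\,e^{-cT/(5d)}.$$

*The statement also holds for $d=1$ if $\mathcal K=\mathbb R^n$. For $d=1$ and general $\mathcal K$, it holds with $\kappa$ and $K$ depending also on $n$ and $\alpha$.*

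*Proof.* Take $x^*=0$ and $m=n$, so that $D=d$ and $\chi=0$.

*Condition (H).* Let $Z_t=\|Y_t+z_t\|$. The moment bounds follow from (4). The angle condition is invariant under scaling, so Lemma 1 applies to $\mathcal K/\sigma_t$ and $f(\sigma_t\,\cdot)$, with $\beta\ge1/2$. We need $B<2d$.

If $d>1$, let $\iota=\min(1,d-1)/4$ and $\alpha'=\iota\alpha$. Then (6) gives (H) with $B=2+4\iota<2d$ and $g=\iota\alpha/2$.

If $d=1$ and $\mathcal K=\mathbb R^n$, let $\epsilon=1/(4e\lambda^2)$. Chernoff's bound gives $\Pr(\|N_t^i\|^2\le\epsilon n)\le\sqrt{e\epsilon}=1/(2\lambda)$. Hence $\mathbf E_t\|z_t\|^2\ge\epsilon n/2$. With $\alpha'=\epsilon\alpha/16$ we get $B=2-\epsilon/4$ and $g=\epsilon\alpha/32$.

If $d=1$ and $\mathcal K$ is general, write $Q=\mathbf E_tZ_t^2-\|Y_t\|^2$, $v=\mathbf E_t\|z_t\|^2$ and $R=(8n+16)/\alpha$. For $\|Y_t\|\ge R$, (6) with $\alpha'=\alpha$ gives $Q\le-\alpha\|Y_t\|/4$. For $\|Y_t\|\le R$, (6) with $\alpha'=0$ and the Cauchy–Schwarz inequality give
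$$Q\le\min\big(2n-v/2,\ 2R\sqrt v+v\big)\le2n-\tfrac12(2R+1)^{-2}.$$
Thus $Q\le2n-\epsilon(1+\|Y_t\|)$ for some $\epsilon=\epsilon(n,\alpha)\in(0,1)$, and we take $B=2-\epsilon/n$ and $g=\epsilon$.

In each case $A^{-2}\le Ccn/\alpha^2\le C\kappa$, where $C$ has the dependence allowed in the statement. So $A\ge A_0$ for small $\kappa$.

*Proof of (i).* By (1),
$$\ln\sigma_{T-1}=\ln\sigma_{-1}+\frac c{2d}\sum_{t<T}\big(\|q_t\|^2-1\big).\tag{16}$$
With (15) this gives both bounds for $\sigma_t$. Moreover $\|X_t\|=\sigma_tu_t\sqrt n/s$, and (15) implies $u_t=O(t^{1/8})$. This gives the upper bound for $\|X_t\|$.

For the lower bound, let $\pi_t$ be the conditional probability that a draw is feasible. Fix a ball in $\mathcal K$ with centre $x^\circ$ and radius $r$. Almost surely $\sigma_t$ and $\|X_t-x^\circ\|+r$ are bounded by some finite $R$. By convexity, $\mathcal K$ then contains a ball of radius $r\sigma_t/R$ within distance $\sigma_t$ of $X_t$. Hence $\inf_t\pi_t>0$. The conditional probability of $\|X_{t+1}\|\le\sigma_t/t^2$ is at most $\lambda/(\pi_tt^2)$. By the conditional Borel–Cantelli lemma this event occurs finitely often.

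*Proof of (ii).* Here $\|x_0\|\le1$ and $q_0=0$, so $U_0,V_0\le C$. Summing (11) with $k=5$ gives
$$\mathbf E\|x_T\|^5\le C(1+cT),\qquad\frac1T\sum_{t<T}\mathbf Eu_t^4\le\frac C{cT}+\frac{C}{A^4}.$$
For $cT\ge1$, summing (12) then gives
$$\frac1T\sum_{t<T}\mathbf E\|q_t\|^2\le C\big((cT)^{-1/2}+A^{-2}\big).$$
This is at most $1/40$ when $cT$ and $A$ are large. By Markov's inequality, with probability at least $9/10$ we have both $\sum_{t<T}\|q_t\|^2\le T/2$ and $\|x_T\|\le CcT$. On this event, (16) yields
$$\|X_T\|=\sigma_{T-1}\|x_T\|\sqrt n/s\le C\,cT\sqrt{n/c}\ \sigma_0\,e^{-cT/(4d)}.$$
The claim follows by taking $K$ large, and then $\kappa$ small. ∎

For fixed $\lambda$ and $d>1$, take $c=\kappa\alpha^2/n$ and $\sigma_0\ge\|X_0-x^*\|$. The distance then falls below $\varepsilon\sigma_0$, with probability at least $9/10$, after
$$O\!\left(\frac n{\alpha^2}\ln\frac{2n}{\alpha\varepsilon}\right)$$
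evaluations. On smooth strongly convex functions the factor $n/\alpha^2$ equals $nL/\mu$, as in the bound known for the $(1+1)$-ES [11].

The theorem also gives a guarantee on convex problems that satisfy no angle condition.

**Corollary 2.** *Let $\lambda\ge2$, $d>1$ and $\varepsilon\in(0,1)$. Let $\mathcal K$ have finite diameter $R$, and let $f$ be convex and $L$-Lipschitz on $\mathcal K$, with $L>0$. Take $\sigma_0=R$ and $c=\kappa\varepsilon^2/n$. With probability at least $9/10$, one of the first $Cn\varepsilon^{-2}\ln(2n/\varepsilon)$ candidates satisfies $f\le\min_{\mathcal K}f+\varepsilon LR$. Here $C$ depends only on $\lambda$ and $d$.*

*Proof.* Let $x^*$ be a minimizer and $\tilde f(x)=\max\big(f(x),f(x^*)+\varepsilon L\|x-x^*\|\big)$. This function is convex and $L$-Lipschitz, and almost everywhere
$$\nabla\tilde f(x)\cdot(x-x^*)\ge\tilde f(x)-\tilde f(x^*)\ge\varepsilon L\|x-x^*\|.$$
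Its gradient is non-zero almost everywhere, so its level sets are negligible. It therefore satisfies the angle condition with constant $\varepsilon$.

Run the algorithm on $f$ and on $\tilde f$ with the same draws. The runs coincide until a candidate has $f<\tilde f$, and such a candidate satisfies the claim. By Theorem 1(ii), with probability at least $9/10$ the run on $\tilde f$ comes within $\varepsilon R$ of $x^*$ in the stated time. A point at this distance also satisfies the claim. ∎

## VI. Linear constraint case

We now consider problem (3). Given the past, let
$$a_i=a(X_t/\sigma_t+N_t^i),\qquad b_i=[N_t^i]_{m+1}.$$
These $2\lambda$ variables are independent, the $b_i$ are standard normal, and the selected index $\star$ minimizes $a_i-\tau b_i$. We denote by $H$ and $\ell$ the survival function and the density of $a_1-\tau b_1$.

The coordinates $i>m+1$ are affected by neither resampling nor selection, as Section IV requires. They satisfy $\mathbf E_t[p_{t+1}]_i^2=(1-s^2)[p_t]_i^2+s^2$, so Lemma 2 gives
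$$\frac1T\sum_{t<T}[p_t]_i^2\to1\quad\text{almost surely, for }i>m+1.\tag{17}$$

The first $m$ coordinates of a feasible step are independent truncated normal variables, with densities at most $2\varphi(0)<1$. Each therefore has variance at least $1/12$. Thus $a_1$ is log-concave with variance at least $1/12$. A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ [16, Lemma 5.5]. Hence the density of $a_1$ is at most $4$.

### A. Progress along the constraints

**Lemma 4.** *Consider the $(1,\lambda)$-ES with resampling on problem (3).*

*(a) We have $0\le\mathbf E_tb_\star\le4\lambda\tau$ and $\mathbf E_tb_\star^2\le1+4\lambda\tau$. If $\lambda\tau\le1$, then $\mathbf E_t|b_\star|^j$ is bounded by a constant depending only on $j$.*

*(b) We have $\mathbf E_tb_\star\ge\mu_\lambda\sin\theta$.*

*(c) Let $m=1$. There are an absolute constant $v_0>0$ and a unit vector $\mathbf e$ in the plane of the first two coordinates, depending only on $\lambda$ and $\theta$, such that $\mathbf E_t[\mathbf e\cdot N_t^\star]\ge v_0\min(1,\lambda\tau)$ for all $t$.*

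*Proof.* (a) The density of $b_\star$ is $\varphi\psi$, where $\psi(b)=\lambda\mathbf E_t[H(a_1-\tau b)^{\lambda-1}]$. The function $H^{\lambda-1}$ is a mixture of indicators of half-lines, and $a_1$ has density at most $4$. Hence $0\le\dot\psi\le4\lambda\tau$. Gaussian integration by parts gives
$$\mathbf E_tb_\star=\mathbf E\dot\psi(\mathcal N),\qquad\mathbf E_tb_\star^2=1+\mathbf E[\mathcal N\dot\psi(\mathcal N)].$$
Since $\mathbf E\psi(\mathcal N)=1$, we also have $\psi(b)\le1+4\lambda\tau(1+|b|)$. The claims follow.

(b) Differentiating $\psi$ gives
$$\mathbf E_tb_\star=\tau\lambda(\lambda-1)\int H(x)^{\lambda-2}\ell(x)^2\,dx.\tag{18}$$
The variable $a_1-\tau b_1$ is an affine function of the feasible step, with gradient of norm $1/\cos\theta$. The isoperimetric inequality for half-spaces gives $\ell\ge I(H)\cos\theta$. So (18) is at least
$$\sin\theta\cdot\lambda(\lambda-1)\int_0^1v^{\lambda-2}I(v)\,dv=\mu_\lambda\sin\theta .$$

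(c) If $\tau\ge1$, take the second basis vector and use (b) with $\mu_\lambda\ge\mu_2=1/\sqrt\pi$. Now let $\tau\le1$, and write $Y=Y_t\ge0$, $v_1=\mathbf E_ta_\star-Y$ and $v_2=\mathbf E_tb_\star$.

The probability of being selected is non-increasing in $a_i$. Hence $v_1\le\mathbf E_ta_1-Y=\varphi(Y)/\Phi(Y)\le1$. Comparing the selected candidate with the one that realizes $\min(a_1,a_2)$ gives
$$\tau v_2-v_1\ge Y-\mathbf E_t\min(a_1,a_2).$$
The right side depends only on $Y$ and tends to $1/\sqrt\pi$ as $Y\to\infty$. It exceeds $1/2$ when $Y$ is above an absolute constant $\bar Y$.

Suppose now $Y\le\bar Y$ and $\tau\le1/\lambda$, and let $0\le x\le1/(2\lambda)$. Restricting to $0\le b_1\le1$ shows $\ell(x)\ge\varphi(\bar Y+1)/3$. Also $1-H(x)\le\mathbf E(x+\tau b_1)_+\le1/\lambda$, so $H(x)^{\lambda-2}\ge1/e$. By (18), $v_2\ge\epsilon\lambda\tau$ for an absolute $\epsilon\in(0,1)$. For fixed samples, $b_\star$ is non-decreasing in $\tau$. Therefore $v_2\ge\epsilon\min(1,\lambda\tau)$ for all $\tau$ when $Y\le\bar Y$.

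Let $\delta=\frac\epsilon2\min(1,\lambda\tau)$. If $Y\le\bar Y$, then $v_2-\delta v_1\ge\delta$. If $Y>\bar Y$, then $v_2-\delta v_1\ge\delta(\tau v_2-v_1)\ge\delta/2$. We take $\mathbf e$ proportional to $(-\delta,1,0,\dots,0)$. ∎

### B. Premature convergence

**Proposition 3.** *Consider the $(1,\lambda)$-CSA-ES with resampling on problem (3). Assume either that $m=1$ and $d\ge1$, or that $d>1$. There is $c_0\in(0,1)$, absolute in the first case and depending only on $\lambda$ and $d$ in the second, with the following property. If $c\le c_0/m^4$ and $\lambda\tau\le\sqrt{cm}/128$, then almost surely*
$$\limsup_{t\to\infty}\frac{\ln\sigma_t}t\le-\frac{cm}{4dn},$$
*the set of all candidates is bounded, and $X_t$ converges.*

*Proof.* Note that $\lambda\tau\le1/128$. Let $\hat a=\min(a_1,a_2)$ and $R=2\tau\max_i|b_i|$. These two variables are independent, and
$$a_\star\le\hat a+R,\qquad\mathbf ER^j\le(2\lambda\tau)^j\,\mathbf E|\mathcal N|^j.$$

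*Condition (H) for $m=1$.* Take $Z_t=\hat a+R$. Lemma 1 on the half-line, with two samples and $\alpha'=1/8$, gives $\mathbf E_t\hat a^2\le Y_t^2+5/2-Y_t/16$. As $\mathbf E_t\hat a\le Y_t+1$,
$$\mathbf E_tZ_t^2\le\mathbf E_t\hat a^2+4\lambda\tau(Y_t+2)\le Y_t^2+3-Y_t/32 .$$
Since $D=dn\ge2$, (H) holds with $B=3$, $g=1/32$, $\eta=1/24$ and absolute $M_j$.

*Condition (H) for $d>1$.* Take $Z_t=\|Y_t+z_t\|$. The function $a$ satisfies the angle condition on $\mathbb R_+^m$ with constant $1/\sqrt m$. The vector $Y_t+z_t$ has a density of the form required in Lemma 1, with $W(v)=\lambda\mathbf E[H(v-\tau\mathcal N)^{\lambda-1}]$.

The density of $\hat a$ is at most $8$. So $a_\star$ is below the median of $a_1$ with probability at least $3/4-8\mathbf ER\ge5/8$, and (7) gives $\beta\ge1/4$. Let $\iota=\min(1,d-1)/4$ and $\alpha'=\iota/\sqrt m$. Then (6) and (4) give (H) with $B=2+4\iota<2d\le2D$ and $g=\iota/(4\sqrt m)$.

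In both cases $A^{-2}\le Cm^2c$, so Corollary 1 applies when $c_0$ is small.

*The free coordinates.* Let $P_t$ be $[p_t]_{m+1}/\sqrt m$ or one of the $[p_t]_i$ with $i>m+1$. By Lemma 4(a), $P_{t+1}=(1-c)P_t+s\epsilon_t$, where $|\mathbf E_t\epsilon_t|\le\sqrt c$ and the conditional moments of $\epsilon_t$ have absolute bounds. Hence
$$\mathbf E_tP_{t+1}^8\le(1-c)P_t^8+Cc(|P_t|^7+1)\le(1-c/2)P_t^8+Cc .$$
Lemma 2 gives $\langle P^8\rangle\le C$. Since $\chi_t$ is a combination of the $P_t^2$ with non-negative weights of sum at most one, $\langle\chi^4\rangle\le C$. By (15), for $c_0$ small,
$$\langle\|q\|^2\rangle\le Cm^4c\le1/4 .$$

Lemma 4(a) and $\lambda\tau\le s\sqrt m/128$ also give
$$\mathbf E_t[p_{t+1}]_{m+1}^2-[p_t]_{m+1}^2\le s^2\left(-\frac{31}{32}[p_t]_{m+1}^2+1+\frac{m+1}{32}\right).$$
Hence $\langle[p]_{m+1}^2\rangle\le(33+m)/31\le1+m/4$.

*Conclusion.* Adding these bounds and using (17),
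$$\langle\|p\|^2\rangle\le\frac m4+\Big(1+\frac m4\Big)+(n-m-1)=n-\frac m2 .$$
The rate follows from (1). By (4) and the Borel–Cantelli lemma, $\max_i\|N_t^i\|=O(t)$ almost surely. Thus $\sum_t\sigma_t\max_i\|N_t^i\|<\infty$, which gives the last two claims. ∎

### C. The critical parameters

We can now locate the transition on the problem of [3].

**Theorem 2.** *There are absolute constants $c_0,\kappa_0>0$ such that the following holds. Consider the $(1,\lambda)$-CSA-ES with resampling on problem (3) with $m=1$, for any $n\ge2$, $\lambda\ge2$, $d\ge1$, $\theta\in(0,\pi/2)$ and any $X_0\in\mathcal K$, $\sigma_0>0$.*

*(i) If $c\le c_0$ and $\lambda\tan\theta\le\sqrt c/128$, then almost surely $X_t$ converges to a finite point and*
$$\limsup_{t\to\infty}\frac{\ln\sigma_t}t\le-\frac c{4dn}.$$

*(ii) If $c\le c_0$ and $\lambda\tan\theta\ge\kappa_0\sqrt c$, then almost surely*
$$\liminf_{t\to\infty}\frac{\ln\sigma_t}t\ge\frac c{2dn}.$$

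*(iii) For every $c\in(0,1]$, almost surely*
$$\liminf_{t\to\infty}\frac{\ln\sigma_t}t\ge\frac{(2-c)\mu_\lambda^2\sin^2\theta-2c}{2dn}.$$
*In particular, for each $\theta$ the step-size diverges geometrically if $c$ is small enough or $\lambda$ is large enough.*

*Proof.* Part (i) is Proposition 3.

For the other parts, suppose that a fixed unit vector $\mathbf e$ in the plane of the first two coordinates satisfies $\mathbf E_t[\mathbf e\cdot N_t^\star]\ge v\ge0$ for all $t$. Lemma 2 applied to $\mathbf e\cdot p_t$ gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbf e\cdot p_t\ge\frac{sv}c .$$
This is the mechanism identified in [5] on unconstrained linear functions. By Jensen's inequality, (17) and (1),
$$\liminf_{t\to\infty}\frac{\ln\sigma_t}t\ge\frac c{2dn}\left(\frac{s^2v^2}{c^2}-2\right)=\frac{(2-c)v^2-2c}{2dn}.$$
Lemma 4(b) now gives (iii). For (ii), take $\kappa_0=\sqrt3/v_0$ and $c_0\le v_0^2/3$. Lemma 4(c) then provides $v$ with $v^2\ge3c$. ∎

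Finally, one more constraint turns (3) into a linear program on which the condition of Theorem 1 is tight.

**Theorem 3.** *Let $\lambda\ge2$ and $d>1$. There is $\kappa'$, depending only on $\lambda$ and $d$, with the following property. Let $n\ge2$, $\alpha>0$ and*
$$\kappa'\,\frac{\alpha^2}n\le c\le\frac1{\kappa'n^4}.$$
*There is a linear program in $\mathbb R^n$, satisfying the angle condition with constant $\alpha$, on which the $(1,\lambda)$-CSA-ES with resampling fails. More precisely, for every $\varepsilon>0$ there is a starting point from which, with $\sigma_0=1$, it converges to a non-optimal point with probability at least $1-\varepsilon$.*

*Proof.* Take (3) with $m=n-1$ and $\sin\theta=\alpha$, and add the constraint $[x]_n\le0$. For $\kappa'$ large we have $\tau\le2\alpha\le1/\sqrt m$, and the hypotheses of Proposition 3 hold. On the feasible set,
$$f(x)\ge\min\big(\cos\theta/\sqrt m,\ \sin\theta\big)\sum_i|[x]_i|\ge\alpha\|x\|.$$
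As $\|\nabla f\|=1$, the angle condition holds with $x^*=0$.

Start from $X_0=(0,\dots,0,-R)$, and first ignore the added constraint. By Proposition 3, $X_t$ converges, and the largest distance from a candidate to $X_0$ is almost surely finite. Its law does not depend on $R$. For $R$ large, with probability at least $1-\varepsilon$, every candidate has last coordinate below $-1$. On this event the added constraint causes no further rejection. The two runs then coincide, and their limit is not $0$. ∎

The range of $c$ in Theorem 3 is non-empty when $\alpha\le1/(\kappa'n^{3/2})$. For such $\alpha$, Theorems 1 and 3 determine the threshold below which convergence is guaranteed, up to a factor depending only on $\lambda$ and $d$.

## VII. Discussion

We showed that the reliability of CSA is governed by the length $1/c$ of its memory. For fixed $\lambda$ and $d>1$, a memory of order $n/\alpha^2$ gives linear convergence on every problem satisfying the angle condition, and for small $\alpha$ this order is needed. The failure seen in [2], [3], [4] on a linear constraint thus has the worst dependence on the angle in this whole class.

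On a single constraint, Theorem 2 combines the observations $c\propto\theta^2$ and $\lambda\propto1/\theta$ of [4] into the law $\lambda\tan\theta\asymp\sqrt c$. It also shows that no fixed $\lambda$ and $c\le c_0$ solve the problem for all angles. Usual settings of $c$ tend to zero with $n$, so they fall in this range in high dimension. Premature convergence for $c>c_0$ is not proved here.

The analysis has other limits. The constants are not optimized, so the theorems give orders of magnitude rather than parameter values. We bound lower and upper limits, and do not prove ergodicity of the chain of [3] or existence of an exact rate. We treat one parent and the squared-norm rule, and we do not count rejected draws, which can be numerous near a narrow vertex.

Section IV uses the problem and the selection scheme only through Condition (H), moment bounds on the steps, and the independence of the unused coordinates. Verifying such a condition is a natural way to approach recombination and other methods of handling constraints.

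## References

[1] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9(2), 2001.

[2] D. V. Arnold. On the behaviour of the $(1,\lambda)$-ES for a simple constrained problem. *Foundations of Genetic Algorithms*, 2011.

[3] A. Chotard, A. Auger and N. Hansen. Markov chain analysis of evolution strategies on a linear constraint optimization problem. *IEEE Congress on Evolutionary Computation*, 2014. arXiv:1404.3023.

[4] A. Chotard, A. Auger and N. Hansen. Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. *Evolutionary Computation*, 23(4), 2015. arXiv:1510.04409.

[5] A. Chotard, A. Auger and N. Hansen. Cumulative step-size adaptation on linear functions. *Parallel Problem Solving from Nature*, 2012. arXiv:1212.0139.

[6] C. Touré, A. Auger and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 2023. arXiv:2107.08847.

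[7] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[8] A. Gissler. *Linear convergence of evolution strategies with covariance matrix adaptation.* PhD thesis, 2024.

[9] Y. Akimoto, A. Auger, T. Glasmachers and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 2022. arXiv:2009.08647.

[10] D. Morinaga, K. Fukuchi, J. Sakuma and Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. *IEEE Transactions on Evolutionary Computation*, 2024.

[11] X. He. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.

[12] Y. Diouane, S. Gratton and L. N. Vicente. Globally convergent evolution strategies for constrained optimization. *Computational Optimization and Applications*, 62, 2015.

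[13] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.

[14] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

[15] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

## Appendix

*Proof of Lemma 3.* If $n\le m+1$, then $\gamma=0$ and a constant $G$ works. Otherwise let $j=n-m-1$ and
$$\vartheta=\frac{kc}{2ds^2}\le\frac k2,\qquad G(\gamma)=1+e^{-2\vartheta\gamma}=2e^{-\vartheta\gamma}\cosh(\vartheta\gamma).$$
Then $1\le G\le1+e^k$ on $[-1,\infty)$.

Given the past, the last $j$ coordinates of $p_{t+1}$ form a normal vector $P$ with covariance $s^2\mathrm{Id}$. It satisfies $\mathbf E_t\|P\|^2=j+n\bar\gamma$, where $\bar\gamma=(1-s^2)\gamma_t$. Let $\varsigma=2\vartheta/n$ and $v=2\varsigma s^2=2kc/(dn)\le1/2$. Then
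$$\mathbf E_te^{-\varsigma\|P\|^2}=(1+v)^{-j/2}\exp\left(-\frac{\varsigma\|\mathbf E_tP\|^2}{1+v}\right)\le\exp\big(-\varsigma(1-v)\mathbf E_t\|P\|^2\big).$$
With $r=2\vartheta(1+\bar\gamma)\ge0$, this gives
$$\mathbf E_te^{-2\vartheta\gamma_{t+1}}\le e^{-2\vartheta\bar\gamma+vr}\le e^{-2\vartheta\bar\gamma}+e^{2\vartheta}\,vr\,e^{-(1-v)r}\le e^{-2\vartheta\bar\gamma}+e^kv .$$
Since $G\ge1$ and $v\le2kc/D$, it follows that $\mathbf E_tG(\gamma_{t+1})\le\exp(2ke^kc/D)\,G(\bar\gamma)$. Finally $|\bar\gamma|\le|\gamma_t|$, so the second expression for $G$ gives
$$G(\bar\gamma)\le e^{s^2\vartheta\gamma_t}G(\gamma_t)=e^{kc\gamma_t/(2d)}G(\gamma_t).\qquad∎$$
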